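# Mechanism Design with Vector Payments: A Roberts Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing one outcome when selfish agents value outcomes by $k$-dimensional vectors, each strictly positive or zero, and are charged vectors. Angel and Bampis introduced vector payments for the Maximum Vectors problem and obtained a counterpart of the Vickrey auction. We give counterparts of the VCG mechanism and of Roberts' theorem.

An *antinorm* is a nonzero infimum of nonnegatively weighted sums, such as the smallest coordinate or the geometric mean. Every rule that maximizes a sum of antinorms, one per agent, has payments between zero and the bid under which no lie improves all $k$ criteria. Conversely, take any deterministic mechanism with such payments, at least three outcomes and at least five agents. Suppose that it selects an outcome somebody values whenever one exists, and that it is anonymous or lets each agent obtain any outcome by some report. We prove that it maximizes one fixed sum of antinorms on every profile in which two agents abstain and some outcome is valued by nobody. Neither proviso can simply be dropped. With infinite pools of agents and outcomes, of which finitely many are active, both hold automatically and the characterization is exact. Pareto efficiency is not assumed.

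## 1 Introduction

A mechanism has to make a decision from data held by agents who care about that decision. When values and payments are numbers, three classical results describe what can be done. The second-price auction finds the largest of $n$ private values [Vickrey, 1961]. The VCG mechanism extends it to arbitrary sets of outcomes [Clarke, 1971; Groves, 1973]. Finally, Roberts [1979] proved that, with unrestricted valuations and at least three attainable outcomes, every truthful rule maximizes a weighted sum of the agents' values plus a constant for each outcome.

Many decisions involve several criteria with no agreed exchange rate. Angel and Bampis [2019] proposed a model for this situation. Values and payments are vectors, and a lie is profitable only if its utility vector dominates the truthful one. They treated the analogue of the first result, in which every agent owns a single vector. We study the analogues of the other two.

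As an example, suppose that a committee must choose a project, and that each member gains both time and money from each project. The committee could fix a price for time and run VCG. To favor balanced gains, it could instead credit each member with the smaller of her two gains, or with their geometric mean, and add up the credits. It could also use the Euclidean length of her gains. Or it could add the vectors first and maximize the smaller total. We will see that suitable vector payments prevent lies that gain on both criteria under the first three rules, and that no payments do so under the last two. The aim of this paper is to locate the boundary.

*Previous works.* Angel and Bampis [2019] ask for the set of all nondominated vectors. They show that no mechanism for this task is truthful. They also show that, when values are distinct in each coordinate, the payments making truth-telling an equilibrium are exactly the *reference points* of the other bids. Other work on multiobjective mechanisms keeps a single currency and turns the remaining criteria into budgets [Grandoni et al., 2014]. Rădulescu et al. [2020] survey multiobjective multi-agent decision making.

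Roberts' theorem has been reproved and extended several times [Lavi et al., 2009; Mishra and Sen, 2012; Carbajal et al., 2013]. The extension closest to ours is due to Ma et al. [2018], who allow non-quasi-linear utilities and assume, as we do, individual rationality and no subsidies. In all these results payments are numbers and preferences are complete.

Preferences given by unanimity over several criteria appear in Bewley [2002]. Lopomo et al. [2009] study mechanisms for such agents, including the requirement that truth-telling merely be undominated. Chiesa et al. [2015] show that asking truth-telling to be best for every candidate valuation leaves essentially degenerate auctions. Infima of weighted sums are, up to normalization, the maxmin functionals of Gilboa and Schmeidler [1989]. Gilboa et al. [2010] derive them from Bewley preferences by axioms on a single decision maker. Here they are derived from incentive constraints. We know of no earlier Roberts-type theorem for vector payments.

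*Our contribution.* We first show that every rule maximizing $\sum_i\varphi_i(v_i(x))$, where the $\varphi_i$ are antinorms, has payments between zero and the bid under which no lie gains on all criteria (Theorem 1). When the maximizer is unique, no lie gives a dominating utility at all. The reference points of Angel and Bampis are the payments of particular antinorms.

Our main result is the converse (Theorem 2). It concerns deterministic mechanisms with at least three outcomes and five agents that are non-wasteful and either sovereign or anonymous (Definition 2). Such a mechanism maximizes a fixed sum of antinorms whenever two agents abstain and some outcome is unvalued. Additivity over agents, concavity, homogeneity and continuity are all conclusions. With infinite pools of agents and outcomes this gives an exact characterization. In that setting it also implies that a mechanism which is Pareto efficient within a factor $\rho$ approximates one fixed weighted sum within $\rho^2$.

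Unlike Roberts, we exclude outcome-dependent constants and dictators by assumption, and we do not treat fewer than five agents.

## 2 Problem definition

For $a,b\in\mathbb R^k$ we write $a\succeq b$ if $a^l\ge b^l$ for all $l$. We write $a\succ b$ if moreover $a\ne b$, and $a\gg b$ if $a^l>b^l$ for all $l$. Let $\mathbb R^k_+=\{a:a\succeq0\}$ and $|a|=\sum_l a^l$. A vector $a\gg0$ is *positive*. A real number used in place of a vector stands for that multiple of $(1,\dots,1)$. The set of minimal elements of $S$ for $\succeq$ is $MIN(S)$.

In the *Multiobjective Choice problem* there is a set $N$ of agents and a set $X$ of outcomes, each finite or countably infinite. The private valuation $v_i$ of agent $i$ assigns to each outcome a vector that is positive or zero. In a profile $v=(v_i)_{i\in N}$ only finitely many vectors $v_i(x)$ are nonzero. Infinite $N$ and $X$ thus model a mechanism that accepts instances of every finite size.

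Agent $i$ *values* $x$ if $v_i(x)\neq0$, and she *abstains* if she values nothing. An outcome that nobody values is *unvalued*. We write $[x{:}\,a,\ y{:}\,b]$ for the valuation equal to $a$ at $x$, to $b$ at $y$, and to zero elsewhere. The *total* of $x$ is $W(x)=\sum_i v_i(x)$.

A *mechanism* maps each profile to an outcome $f(v)$ and to payments $p_i(v)$ with
$$0\preceq p_i(v)\preceq v_i(f(v)).$$
As in [Angel and Bampis, 2019], there are no subsidies, and multiobjective individual rationality is always required. The utility of an agent is her true value for the selected outcome minus her payment.

The instances of the Maximum Vectors problem are the profiles in which each agent values only an outcome of her own.

## 3 Preliminaries

**Definition 1 (truthfulness).** Let $u_i$ be the utility of agent $i$ at the true profile $v$, and let $u_i'$ be her utility when she alone changes her report. A mechanism is *truthful at $v$* if $u_i'\succ u_i$ never occurs, and *truthful* if this holds at every profile. It is *weakly truthful* if $u_i'\gg u_i$ never occurs at any profile.

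Truthfulness is the notion of Angel and Bampis. Our converse only assumes weak truthfulness, so it applies to both notions.

**Definition 2.** A rule $f$ is

- *non-wasteful* if $f(v)$ is valued whenever some outcome is valued;
- *sovereign* if for all $i$, $v_{-i}$ and $x$ there is a $v_i$ with $f(v_i,v_{-i})=x$;
- *anonymous* if it is invariant under permutations of the agents.

Sovereignty is called player decisiveness in [Lavi et al., 2009].

**Definition 3 (antinorm).** An *antinorm* is a function on $\mathbb R^k_+$ of the form $\varphi(a)=\inf_{\lambda\in K}\lambda\cdot a$, where $\emptyset\ne K\subseteq\mathbb R^k_+$ and $\varphi(1)>0$.

The name comes from convex geometry [Protasov, 2022]. An antinorm is positively homogeneous, superadditive, nondecreasing, upper semicontinuous, and positive on positive vectors. Examples are weighted sums, the smallest coordinate, the sum of the $l$ smallest coordinates, and the geometric mean.

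With scalar payments an outcome has one price, and adding two incentive inequalities gives the monotonicity on which proofs of Roberts' theorem rest. Here an outcome may have many incomparable prices, and the two inequalities may hold in different coordinates. We use the following weaker facts.

**Lemma 1.** *In a weakly truthful mechanism, suppose that an agent reports $w$, that $x$ is selected and that she pays $p$. Let her alone switch to the report $w'$.*

*(a) If $w'(x)-w'(y)\gg w(x)$, then $y$ is not selected.*

*(b) If $w(y)-w(x)\gg w'(y)$, then $y$ is not selected.*

*(c) If $w'=[x{:}\,a]$ with $a\gg p$, in particular if $a\gg w(x)$, then $x$ remains selected.*

*Proof.* Suppose that $y$ is selected after the switch. In (a), an agent of valuation $w'$ gets at most $w'(y)$ by telling the truth, and at least $w'(x)-w(x)\gg w'(y)$ by reporting $w$. In (b), an agent of valuation $w$ gets at most $w(x)$ by telling the truth, and at least $w(y)-w'(y)\gg w(x)$ by reporting $w'$. In (c), if $y\neq x$, an agent of valuation $w'$ gets $0$ by telling the truth and $a-p\gg0$ by reporting $w$. ∎

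Proofs omitted from the main text are given in the Appendix.

## 4 An impossibility result

Our mechanisms select one outcome. Returning all nondominated outcomes becomes manipulable, even without ties, once an agent can value several of them.

**Proposition 1.** *Suppose that all outcomes with nondominated totals are returned, that payments are nonnegative, and that abstaining agents pay nothing. There is an instance in which an agent, by abstaining, obtains for free a superset of the truthful output. For each truthful outcome, this superset contains one that she values strictly more on every criterion.*

*Proof.* Take two agents with the following valuations.

| | $y_1$ | $x_1$ | $x_2$ | $y_2$ |
|---|---|---|---|---|
| agent 1 | $(5,2)$ | $(1,4)$ | $(4,1)$ | $(2,5)$ |
| agent 2 | $(1,11)$ | $(6,10)$ | $(10,6)$ | $(11,1)$ |
| total | $(6,13)$ | $(7,14)$ | $(14,7)$ | $(13,6)$ |

The truthful output is $\{x_1,x_2\}$. If agent 1 abstains, all four outcomes are returned. Moreover $v_1(y_2)\gg v_1(x_1)$ and $v_1(y_1)\gg v_1(x_2)$. ∎

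## 5 An antinorm mechanism for the Multiobjective Choice problem

Fix an antinorm $\varphi_i$ for each agent. The *score* of $x$ is $\Phi_v(x)=\sum_i\varphi_i(v_i(x))$, and $\Phi_{-i}(x)$ is the same sum without agent $i$. The *Clarke price* of $x$ for $i$ is
$$c_i(x)=\max_y\Phi_{-i}(y)-\Phi_{-i}(x).$$
It does not depend on her report. If $x$ maximizes the score, then $0\le c_i(x)\le\varphi_i(v_i(x))$.

> **Algorithm 1: The antinorm mechanism $\mathcal M_\varphi$.**
> 1. Select any outcome $x$ of maximum score.
> 2. Set $\theta_i=c_i(x)/\varphi_i(v_i(x))$ if $i$ values $x$, and $\theta_i=0$ otherwise.
> 3. Set $PAY(i)=MIN\{p\in\mathbb R^k_+:\ p\preceq\theta_iv_i(x),\ \varphi_i(p)\ge c_i(x)\}$.
> 4. Charge each agent $i$ any $p_i\in PAY(i)$.

The set minimized in step 3 is compact and contains $\theta_iv_i(x)$. Hence $PAY(i)$ is nonempty. Its elements satisfy $0\preceq p\preceq v_i(x)$ and $\varphi_i(p)=c_i(x)$.

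**Theorem 1.** *The mechanism $\mathcal M_\varphi$ is non-wasteful, sovereign and weakly truthful. It is truthful at every profile with a unique outcome of maximum score. If each $\varphi_i$ vanishes only at $0$, it is truthful.*

*Proof.* Valued outcomes have positive score, and a large enough bid gives any outcome the highest score. This proves the first two properties.

Let $u=v_i(x)-p_i$. Then $u\succeq(1-\theta_i)v_i(x)$, so $\varphi_i(u)\ge\varphi_i(v_i(x))-c_i(x)$. Suppose that a lie gives outcome $y$, payment $q$ and utility $u'=v_i(y)-q\succeq u$. Since $\varphi_i(q)\ge c_i(y)$, superadditivity and the optimality of $x$ give
$$\varphi_i(u)+\varphi_i(u'-u)\le\varphi_i(u')\le\varphi_i(v_i(y))-c_i(y)\le\varphi_i(v_i(x))-c_i(x)\le\varphi_i(u).$$
Thus $\varphi_i(u'-u)=0$, and $y$ also has maximum score. The first fact excludes $u'\gg u$. It also excludes $u'\succ u$ when $\varphi_i$ vanishes only at $0$. If the maximizer is unique, then $y=x$ and $q\preceq p_i$, so $q=p_i$ by minimality. ∎

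The *reference points* of a nonempty finite set $S$ of positive vectors are
$$\mathcal T(S)=MIN\{t\in\mathbb R^k_+:\text{ no }s\in S\text{ has }s\gg t\}.$$
A positive vector $a\notin S$ is nondominated in $S\cup\{a\}$ exactly when $a\gg t$ for some $t\in\mathcal T(S)$ [Angel and Bampis, 2019]. The next proposition shows that each such vector is selected, at such a price, by an antinorm mechanism.

**Proposition 2.** *In a Maximum Vectors instance, let agent $i$ own $a$, let $S$ be the set of the other vectors, and let $t\in\mathcal T(S)$ with $a\gg t$. Give every agent the antinorm $\varphi(b)=\min\{b^l/t^l:t^l>0\}$. Then $\mathcal M_\varphi$ selects the outcome of $i$, and $PAY(i)=\{t\}$.*

*Proof.* A positive vector $s$ satisfies $s\gg\theta t$ exactly when $\varphi(s)>\theta$. Hence $\varphi(a)>1$, and the minimality of $t$ gives $\max_{s\in S}\varphi(s)=1$. So $i$ wins with Clarke price $1$. Finally, $\varphi(p)\ge1$ means $p\succeq t$. ∎

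## 6 Uniqueness of the antinorm mechanisms

In the lemmas of this section, $|X|\ge3$ and $|N|\ge5$. The mechanism is weakly truthful, non-wasteful, and sovereign or anonymous.

The proof has three stages. We first order groups of bids by letting them compete. We then use the payments to show that this order has an additive scale. Finally we show that each agent's scale lies below the linear functions given by its gradients.

Comparing two outcomes through a third is the classical idea of [Roberts, 1979; Lavi et al., 2009], and passing through an ordering is in the spirit of [Mishra and Sen, 2012]. The scale is built by Hölder's counting method [Krantz et al., 1971].

### Duels

A *team* is a finite set of agents, each with a *bid* in $\mathbb R^k_+$. Teams are nonempty unless stated otherwise. We write $(i{:}\,a)$ for a team with one member, and $A+\varepsilon$ for $A$ with $\varepsilon$ added to every bid. For teams with the same members, $A'\gg A$ is meant bid by bid.

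Let $A$ and $B$ be disjoint teams with positive bids, and let $x\ne y$. In their *duel* on $(x,y)$, a member of $A$ with bid $a$ reports $[x{:}\,a]$, a member of $B$ with bid $b$ reports $[y{:}\,b]$, and all others abstain. By non-wastefulness, $x$ or $y$ is selected. We write $A\to_{xy}B$ if it is $x$, and $A\to B$ if $A\to_{xy}B$ for all pairs $(x,y)$. Here $B$ may be empty, and $A\to\emptyset$ always holds.

**Lemma 2.** *Let $x_1,x_2,x_3$ be distinct, with indices taken modulo 3. Consider three duels, of $A_s$ against a possibly empty $B_s$ on $(x_s,x_{s+1})$. Suppose that every agent involved belongs to exactly one $B_s$, and that her bid there is $\gg$ the sum of her bids in $A_1,A_2,A_3$. Then $A_s\to_{x_sx_{s+1}}B_s$ fails for some $s$.*

*Proof.* For a given agent, let $a_s$ be her bid in $A_s$, or $0$ if she is not a member. Let each member of $B_s$ report
$$[x_{s+1}{:}\ a_{s+1}+a_{s+2}+2\delta,\quad x_{s+2}{:}\ a_{s+2}+\delta].$$
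Here $\delta>0$ is so small that the first vector is $\ll$ her bid in $B_s$. All other agents abstain. One of the three outcomes is selected, and by cyclic symmetry we may assume that it is $x_2$.

We move the agents one at a time to their reports in the first duel. Throughout, some outcome is valued, and only $x_1,x_2,x_3$ can be valued.

- First the members of $B_1$ move. By Lemma 1(c), $x_2$ remains selected.
- Next the members of $B_2$ switch to $[x_1{:}\,a_1]$. They valued $x_2$ at zero, so Lemma 1(b) excludes $x_1$ and $x_3$.
- Last, the members of $B_3$ switch to $[x_1{:}\,a_1]$. Their value for $x_1$ exceeded their value for $x_2$ by $a_1+\delta$, so Lemma 1(b) excludes $x_1$. By now $x_3$ is unvalued.

Hence $x_2$ is selected in the first duel. ∎

**Lemma 3.** *If $A\to_{xy}B$ for one pair $(x,y)$, and if $A'\gg A$ and $B\gg B'\gg0$, then $A'\to B'$.*

*Proof.* We may assume $B\neq\emptyset$. Let $z\notin\{x,y\}$, and let $C=(i{:}\,\eta)$ with $i\in A$ and $\eta>0$ small.

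By Lemma 2, the relations $A\to_{xy}B$, $B'\to_{yz}A'$ and $C\to_{zx}\emptyset$ cannot all hold. So $A'\to_{zy}B'$. Likewise $A\to_{xy}B$, $C\to_{yz}\emptyset$ and $B'\to_{zx}A'$ cannot all hold. So $A'\to_{xz}B'$.

Either outcome can thus be replaced by a third one, at the cost of an arbitrarily small change of the bids. Every ordered pair, including $(x,y)$, is reached by a nonempty finite sequence of such replacements. ∎

To avoid ties we pass to limits. For disjoint teams, whose bids may now have zero coordinates, define
$$A\trianglerighteq B\iff\text{for every }\varepsilon>0\text{ there is a }\delta>0\text{ with }A+\varepsilon\to B+\delta.$$
In particular $A\trianglerighteq\emptyset$. By Lemma 3, $A\to_{xy}B$ implies $A\trianglerighteq B'$ for every team $B'\ll B$.

**Lemma 4.** *Let $A,B,C,D$ be pairwise disjoint teams.*

*(a) The relation $A\trianglerighteq B$ is preserved by raising bids in $A$ and lowering bids in $B$.*

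*(b) If $A\trianglerighteq B$ fails, then $B\trianglerighteq A+\varepsilon$ for some $\varepsilon>0$.*

*(c) If $D\trianglerighteq A\cup C$ and $A\trianglerighteq B$, then $D\trianglerighteq B\cup C$. Here $B$ or $C$ may be empty.*

*(d) If $(i{:}\,a)\trianglerighteq B$ and $(i{:}\,a')\trianglerighteq C$, then $(i{:}\,a+a')\trianglerighteq B\cup C$.*

With $C=\emptyset$, part (c) is transitivity for disjoint teams.

### An additive scale

For a team $H$ and an agent $i\notin H$, let
$$U_i(H)=\{a\in\mathbb R^k_+:(i{:}\,a)\trianglerighteq H\},\qquad\mu_i(H)=\min\{|a|:a\in U_i(H)\}.$$

The minimum exists because $U_i(H)$ is closed and nonempty. If $a$ is in its closure and $\varepsilon>0$, some $a'\in U_i(H)$ has $a'+\varepsilon/2\ll a+\varepsilon$. Lemma 3 then gives $a\in U_i(H)$.

For a sovereign rule, Lemma 1(c) gives an $a$ with $(i{:}\,a)\to_{xy}H+1$, so $a\in U_i(H)$. For an anonymous rule and a positive $a$, the team $(i{:}\,a)$ beats $(j{:}\,a)$ on $(x,y)$ or on $(y,x)$. So $U_i(H)\ne\emptyset$ when $H$ has one member, and Lemma 4(d) gives the general case.

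**Lemma 5.** *Let $i\notin H$, and suppose that $(j{:}\,e)\to(i{:}\,\beta)$ for a positive vector $e$ and a number $\beta>0$. Let $H'$ be $H$ with $e$ added to the bid of $j$; if $j\notin H$, she joins with bid $e$. Then $\mu_i(H')\ge\mu_i(H)+\beta$.*

*Proof.* Let $h_g$ and $h'_g$ be the bids of agent $g$ in $H$ and $H'$, with $h_j=0$ if $j\notin H$. Take $a\in U_i(H')$, $\varepsilon>0$ and $0<\beta'<\beta$. Choose $\delta>0$ with $(i{:}\,a+\varepsilon)\to H'+4\delta$, and let $x,y,z$ be distinct.

Let $i$ report $[x{:}\,a+2\varepsilon,\ y{:}\,\beta']$, let each $g\in H$ report $[y{:}\,h_g+\delta]$, and let all others abstain. We claim that $x$ is selected.

Otherwise $y$ is selected. Let the members of $H'$ switch one at a time to $[y{:}\,h_g+2\delta,\ z{:}\,h'_g+3\delta]$. By Lemma 1(a), the selected outcome stays in $\{y,z\}$. There are two cases.

- *It ends at $z$.* Each $g\in H'$ switches to $[z{:}\,h'_g+4\delta]$, which keeps $z$. Then $i$ switches to $[x{:}\,a+\varepsilon]$, and Lemma 1(b) excludes $x$. This contradicts the choice of $\delta$.
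- *It ends at $y$.* Agent $i$ switches to $[y{:}\,\beta]$, which keeps $y$. Then each $g\in H'$ switches to $[z{:}\,h'_g-h_g]$. Lemma 1(b) excludes $z$ at each step, and only $y$ and $z$ are valued. So $y$ is selected in the duel of $(i{:}\,\beta)$ against $(j{:}\,e)$, a contradiction.

This proves the claim. Let $p\preceq a+2\varepsilon$ be the payment of $i$. By Lemma 1(c), $(i{:}\,p+\varepsilon')\to_{xy}H+\delta$ for all $\varepsilon'>0$. Hence $p\in U_i(H)$ by Lemma 3.

By abstaining, $i$ would get $y$ for free, with utility $\beta'$. So some coordinate of her truthful utility $a+2\varepsilon-p\succeq0$ is at least $\beta'$. Therefore
$$|a|+2k\varepsilon\ge|p|+\beta'\ge\mu_i(H)+\beta'.$$
Let $\varepsilon\to0$ and $\beta'\to\beta$. ∎

A *copy* of $H$ at an agent $i\notin H$ is a team $(i{:}\,a)$ with $(i{:}\,a)\trianglerighteq H$ and $H\trianglerighteq(i{:}\,a)$.

**Lemma 6.**

*(a) For $i\ne j$ and positive $e$, there is a $\beta>0$ with $(j{:}\,e)\to(i{:}\,\beta)$.*

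*(b) Every team has a copy at every agent outside it.*

*(c) If $A$ and $B$ are disjoint and do not contain $i$, then $A\trianglerighteq B$ if and only if $\mu_i(A)\ge\mu_i(B)$.*

*Proof.* Suppose that (a) fails, and fix a number $\gamma>0$ with $\gamma\ll e$. Lemma 3 gives $(i{:}\,\beta)\to(j{:}\,\gamma)$ for all $\beta>0$. Apply Lemma 5, with $i$ and $j$ exchanged, to $n$ successive increments of $1/n$ in the bid of $i$. We get $\mu_j((i{:}\,1))\ge n\gamma$ for all $n$, which is absurd.

By (a), Lemma 5 and Lemma 4(a), we have $\mu_i(H+\varepsilon)>\mu_i(H)$ for all $\varepsilon>0$.

For (b), let $a$ attain $\mu_i(H)$. If $H\trianglerighteq(i{:}\,a)$ failed, Lemma 4(b) would give $a\in U_i(H+\varepsilon)$ for some $\varepsilon>0$, contradicting this strict inequality.

For (c), $A\trianglerighteq B$ implies $U_i(A)\subseteq U_i(B)$ by transitivity, so $\mu_i(A)\ge\mu_i(B)$. If $A\trianglerighteq B$ fails, then $B\trianglerighteq A+\varepsilon$ for some $\varepsilon>0$. Hence $\mu_i(B)\ge\mu_i(A+\varepsilon)>\mu_i(A)$. ∎

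Copies let us move bids between agents and combine them, and Lemma 5 shows that no positive bid is negligible. A counting argument, given in the Appendix, then produces the scale.

**Lemma 7.** *There are functions $\varphi_i:\mathbb R^k_+\to\mathbb R_+$ with the following properties.*

*(a) Each $\varphi_i$ is superadditive, hence nondecreasing with $\varphi_i(0)=0$. It is positive on positive vectors, its range is dense in $\mathbb R_+$, and $\varphi_i(a+\delta)\to\varphi_i(a)$ as $\delta\downarrow0$.*

*(b) For a team $A$ with bids $a_i$, let $\Phi(A)=\sum_{i\in A}\varphi_i(a_i)$. If $A\trianglerighteq B$ and some agent is in neither team, then $\Phi(A)\ge\Phi(B)$.*

We do not yet know that $\varphi_i$ is continuous. Put $\varphi_i^-(a)=\sup\{\varphi_i(a'):0\preceq a'\ll a\}$ for positive $a$, and $\varphi_i^-(0)=0$. Define $\Phi_v$ from the $\varphi_i$ as in Section 5, and define $\Phi^-$ and $\Phi_v^-$ in the same way from the $\varphi_i^-$. Lemmas 3 and 7(b) give
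$$A\to_{xy}B\ \text{ and some agent is in neither team}\quad\Longrightarrow\quad\Phi(A)\ge\Phi^-(B).\tag{1}$$

Say that a positive bid $a$ of agent $i$ has *worth in* an open interval if both $\varphi_i^-(a)$ and $\varphi_i(a)$ lie in it. By Lemma 7(a), every agent has a bid with worth in any given nonempty open interval of positive numbers. Indeed, take $a_0$ with $\varphi_i(a_0)$ in the interval, and let $a=a_0+\delta$ for a small $\delta>0$.

**Lemma 8.** *Suppose that some agent abstains in $v$. Suppose also that there are another agent $h$ and an outcome $z$ such that nobody but $h$ values $z$, and $h$ values nothing but $z$. Agent $h$ may abstain too. Then $\Phi_v(f(v))\ge\Phi^-_v(y)$ for all $y$.*

*Proof.* Let $x=f(v)$. We may assume that $y\ne x$ and that $y$ is valued, so $x$ is valued too. The first abstaining agent never moves below, which allows us to use (1). Let $\delta>0$ be small.

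*Case 1: nobody values both $x$ and $y$.* This case does not use $h$ or $z$. Each agent who values $y$ switches to $[x{:}\,\delta,\ y{:}\,v_i(y)-\delta]$. This keeps $x$, since Lemma 1(b) excludes $y$ and Lemma 1(a) excludes the other outcomes. Every other non-abstaining agent switches to $[x{:}\,v_i(x)+\delta]$, which also keeps $x$.

Finally, the agents who value $y$ switch to $[y{:}\,v_i(y)-3\delta]$. Lemma 1(b) excludes $y$, and only $x$ and $y$ are valued. We have reached a duel in which $x$ is selected. Apply (1) and let $\delta\to0$.

*Case 2: somebody values both.* Then $z\notin\{x,y\}$. Suppose that $\Phi_v(x)<\Phi_v^-(y)$, and choose a bid $c$ of $h$ with worth strictly between these two numbers. Let $h$ switch to $[x{:}\,\delta,\ z{:}\,c]$. By Lemma 1(a), $x$ or $z$ is selected.

If it is $z$, Case 1 applies to $z$ and $y$ in the new profile. It gives $\varphi_h(c)\ge\Phi_v^-(y)$, a contradiction.

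If it is $x$, let every other non-abstaining agent switch to $[x{:}\,v_i(x)+\delta]$. Then let $h$ switch to $[z{:}\,c-2\delta]$. By Lemma 1(c) and (b), $x$ is selected in the resulting duel. So (1) gives
$$\sum_i\varphi_i(v_i(x)+\delta)\ge\varphi_h^-(c-2\delta),$$
where the sum is over the non-abstaining agents other than $h$. This is false for small $\delta$. ∎

### The scales are antinorms

In the next proof we raise the price of an outcome in small steps. Meanwhile the agent has an alternative of value $b$, which forces the mechanism to leave her some utility at each step. The gradient at $b$ measures how much.

**Lemma 9.** *If $\varphi_i$ is differentiable at a positive vector $b$, with gradient $\lambda$, then $\varphi_i(a)\le\lambda\cdot a$ for all $a\in\mathbb R^k_+$.*

*Proof.* Write $\varphi=\varphi_i$, and note that $\lambda\succeq0$. Fix $\gamma>0$ and put $\lambda'=\lambda+\gamma$. Choose $\kappa>0$ such that $b\gg2\kappa$ and
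$$\varphi(b-u)\ge\varphi(b)-\lambda'\cdot u\qquad\text{for }0\preceq u\preceq2\kappa.\tag{2}$$
For $c\ge0$, let $F(c)=\inf\{\lambda'\cdot p:\varphi(p)\ge c\}$.

*Claim. If $c\ge0$, $0<\sigma\le\gamma\kappa$, and $a$ is positive with $\varphi^-(a)>c+\sigma$, then $\lambda'\cdot a\ge F(c)+\sigma$.*

Put $d=\varphi(b)-\sigma$. Take $\tau>0$ with $2\tau<\varphi^-(a)-c-\sigma$, and take $T$ large. Let $x,y,z$ be distinct. Three agents other than $i$ each value one of these outcomes, with worth

- in $(T-c-\tau,\ T-c)$ for $x$,
- in $(T-d,\ T-d+\tau)$ for $y$,
- in $(T,\ T+\tau)$ for $z$.

The remaining agents abstain, and there is at least one of them. So Lemma 8 applies whenever $i$ does not value $z$.

Let $i$ have valuation $[x{:}\,a,\ y{:}\,b]$. Then $\Phi^-_v(x)>T+\sigma+\tau$, while every other outcome has score below $T+\sigma+\tau$. Hence $x$ is selected. Let $p$ be her payment and $u=a-p\succeq0$ her utility.

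By Lemma 1(c), the report $[x{:}\,p+\delta]$ also obtains $x$, for every $\delta>0$. Comparing $x$ with $z$ by Lemma 8 gives $\varphi(p+\delta)>c$. So $\varphi(p)\ge c$, and $\lambda'\cdot p\ge F(c)$.

We now show that $\lambda'\cdot u\ge\sigma-\tau$. If some coordinate of $u$ is at least $\kappa$, then $\lambda'\cdot u\ge\gamma\kappa\ge\sigma$. Otherwise suppose that $\lambda'\cdot u<\sigma-\tau$, and let $q=b-u-\delta$ for a small $\delta>0$. By (2),
$$\varphi^-(q)\ge\varphi(b-u-2\delta)>d+\tau.$$
If $i$ reports $[y{:}\,q]$, then $\Phi^-_v(y)>T+\tau$ in the new profile, and all other scores are below $T+\tau$. She therefore obtains $y$ and pays at most $q$. Her utility is at least $b-q=u+\delta\gg u$, contradicting weak truthfulness.

Thus $\lambda'\cdot a=\lambda'\cdot p+\lambda'\cdot u\ge F(c)+\sigma-\tau$. Letting $\tau\to0$ proves the claim.

Now let $0<c'-c\le\gamma\kappa$ and $\varphi(p)\ge c'$. Apply the claim to $a=p+\delta$ and any positive $\sigma<c'-c$. In the limit we get $F(c')\ge F(c)+c'-c$. Since $F(0)=0$, it follows that $F(c)\ge c$ for all $c$. Taking $c=\varphi(a)$ gives $\varphi(a)\le\lambda'\cdot a$ for every $a\in\mathbb R^k_+$. Let $\gamma\to0$. ∎

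We use the following theorem of Chabrillac and Crouzeix [1987]: *a real function on $\mathbb R^k$ that is nondecreasing in each coordinate is Fréchet differentiable almost everywhere.* It applies to $\varphi_i$, extended to $\mathbb R^k$ by replacing negative coordinates with zero.

**Theorem 2.** *Let $|X|\ge3$ and $|N|\ge5$. Consider a weakly truthful, non-wasteful mechanism that is sovereign or anonymous. There are antinorms $(\varphi_i)_{i\in N}$, unique up to a common positive factor, such that at every profile $v$ with two abstaining agents and an unvalued outcome:*

1. *$f(v)$ maximizes $\sum_i\varphi_i(v_i(x))$ over $x\in X$;*
2. *$\varphi_i(p_i(v))\ge c_i(f(v))$ for all $i$, with equality whenever $p_i(v)\gg0$.*

*Proof.* Take the functions of Lemma 7. Let $K$ be the set of gradients of $\varphi_i$ at its positive points of differentiability, and let $\chi(a)=\inf_{\lambda\in K}\lambda\cdot a$. Lemma 9 gives $\varphi_i\le\chi$.

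By Fubini's theorem, for almost every positive $a$, the function $\varphi_i$ is differentiable at $ta$ for almost every $t\in(0,1)$. The increase of a nondecreasing function of one variable is at least the integral of its derivative. For such $a$, therefore,
$$\varphi_i(a)\ge\int_0^1\nabla\varphi_i(ta)\cdot a\,dt\ge\chi(a).$$
For arbitrary $a\in\mathbb R^k_+$ and $\delta>0$, choose such a point between $a$ and $a+\delta$. Monotonicity gives $\varphi_i(a+\delta)\ge\chi(a)$, and hence $\varphi_i(a)\ge\chi(a)$.

So $\varphi_i=\chi$ is an antinorm. By homogeneity $\varphi_i^-=\varphi_i$, and Lemma 8 gives statement 1.

The duels of $(i{:}\,a)$ against $(j{:}\,t)$, for numbers $t>0$, determine $\varphi_i(a)/\varphi_j(1)$ for all $i\ne j$ and positive $a$. The values on the boundary follow by limits from above. This proves uniqueness.

For statement 2, let $x=f(v)$ and $p=p_i(v)$. If $i$ does not value $x$, then $p=0$ and $c_i(x)=0$. Otherwise statement 1 still applies after $i$ switches to $[x{:}\,a]$. This report obtains $x$ if $\varphi_i(a)>c_i(x)$, and only if $\varphi_i(a)\ge c_i(x)$. Lemma 1(c) with $a=p+\delta$ and $\delta\to0$ gives $\varphi_i(p)\ge c_i(x)$.

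If this inequality is strict and $p\gg0$, then $[x{:}\,\theta p]$ obtains $x$ for some $\theta<1$. Its payment is at most $\theta p\ll p$, contradicting weak truthfulness. ∎

If $N$ and $X$ are infinite, every profile has two abstaining agents and an unvalued outcome. Theorems 1 and 2 then combine as follows.

**Corollary 1.** *Let $N$ and $X$ be infinite. A non-wasteful rule that is sovereign or anonymous has weakly truthful payments if and only if it maximizes a fixed sum of antinorms at every profile.*

Theorem 2 settles the last two rules of the Introduction, for $k=2$ with at least five agents and three outcomes. Both rules are non-wasteful and sovereign.

For the Euclidean rule, duels between two agents would force $\varphi_i$ to be a multiple of the Euclidean norm, which is not superadditive. For the rule maximizing $\min_lW^l(x)$, they would force $\varphi_i(a)=\min_la^l$, up to a common factor. But under that rule a team bidding $(5,1)$ and $(1,5)$, of score $2$, beats the single bid $(3,3)$, of score $3$.

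For finite instances, some restriction on the profile is unavoidable.

**Proposition 3.** *Let $k=2$, $5\le|N|<\infty$ and $3\le|X|<\infty$. Statement 1 of Theorem 2 becomes false if the requirement of abstaining agents is deleted. It also becomes false if the requirement of an unvalued outcome is deleted. Both failures occur for truthful, non-wasteful, sovereign mechanisms.*

## 7 Mechanisms for approximately nondominated outcomes

Approximate Pareto curves are defined through domination up to a factor [Papadimitriou and Yannakakis, 2000]. For $\rho\ge1$, call a rule *$\rho$-efficient* if no outcome $y$ ever has $W(y)\gg\rho W(f(v))$. Such a rule is non-wasteful. It is also sovereign, since a large enough bid on $x$ rules out every other outcome. Theorem 2 therefore covers every finite approximation guarantee.

**Corollary 2.** *Let $N$ and $X$ be infinite. Every weakly truthful $\rho$-efficient mechanism maximizes a sum of antinorms for which some nonzero $\lambda\succeq0$ satisfies*
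$$\lambda\cdot a\le\varphi_i(a)\le\rho^2\,\lambda\cdot a\qquad\text{for all }i\text{ and }a.$$
*In particular, $\lambda\cdot W(f(v))\ge\rho^{-2}\max_y\lambda\cdot W(y)$ at every profile.*

*If all agents have the same antinorm $\varphi$, then $\mathcal M_\varphi$ is $\rho$-efficient if and only if some $\lambda\succeq0$ satisfies $\lambda\cdot a\le\varphi(a)\le\rho\,\lambda\cdot a$ for all $a$.*

*Proof.* Corollary 1 provides the antinorms. Let $a=\sum_ga_g$, where $a_g\in\mathbb R^k_+$ and $g$ ranges over finitely many agents other than $i$. By $\rho$-efficiency, the team with bids $\rho(a_g+2\delta)$ beats $(i{:}\,a+\delta)$. Letting $\delta\to0$ gives
$$\varphi_i(a)\le\rho\sum_g\varphi_g(a_g).\tag{3}$$

Let $\mathbf e_l$ be the unit vectors, and put $\lambda^l=\inf_g\varphi_g(\mathbf e_l)$. Superadditivity and homogeneity give $\varphi_i(a)\ge\lambda\cdot a$. Inequality (3) with one term gives $\varphi_g(\mathbf e_l)\le\rho\lambda^l$ for all $g$. With the $k$ terms $a^l\mathbf e_l$, it then gives $\varphi_i(a)\le\rho^2\lambda\cdot a$. In particular $\lambda\ne0$. Consequently, for all $y$,
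$$\rho^2\,\lambda\cdot W(f(v))\ge\Phi_v(f(v))\ge\Phi_v(y)\ge\lambda\cdot W(y).$$

If all antinorms are equal, then $\varphi(\mathbf e_l)=\lambda^l$, and one factor $\rho$ disappears. Conversely, if $\lambda\cdot a\le\varphi(a)\le\rho\,\lambda\cdot a$ for all $a$, then $\lambda\ne0$ and the last display holds with $\rho$ in place of $\rho^2$. This excludes $W(y)\gg\rho W(f(v))$. ∎

For $\rho=1$, all agents must share one linear antinorm. In this setting, a mechanism that ever selects a total maximizing no weighted sum must select a dominated total on some instance.

## A Appendix

**Proof of Lemma 4.** Part (a) follows from Lemma 3.

For (b), there is an $\varepsilon>0$ such that, for every $\delta>0$, the team $B+\delta$ beats $A+2\varepsilon$ on some pair of outcomes. Lemma 3 gives $B+2\delta\to A+3\varepsilon/2$ for every $\delta>0$. Hence $B\trianglerighteq A+\varepsilon$.

For (c), fix $\varepsilon>0$. Choose $\delta_1$, and then $\delta_2$, such that
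$$D+\varepsilon/2\to(A\cup C)+\delta_1,\qquad A+\delta_1/2\to B+\delta_2.$$
Let $0<\delta<\min(\delta_1,\delta_2)$. If $(B\cup C)+\delta$ beat $D+\varepsilon$ on some pair, these three duels would contradict Lemma 2. So $D+\varepsilon\to(B\cup C)+\delta$.

For (d), fix $\varepsilon>0$ and choose $\delta_1,\delta_2$ such that
$$(i{:}\,a+\varepsilon/3)\to B+\delta_1,\qquad(i{:}\,a'+\varepsilon/3)\to C+\delta_2.$$
For $0<\delta<\min(\delta_1,\delta_2)$, Lemma 2 shows that $(B\cup C)+\delta$ cannot beat $(i{:}\,a+a'+\varepsilon)$ on any pair. ∎

**Proof of Lemma 7.** Call a team *small* if it leaves out at least two agents. Fix an agent $r$.

*Step 1: levels.* Define the *level* of a small team $A$ by $\ell(A)=\mu_r(A)$ if $r\notin A$. If $r\in A$, put $\ell(A)=\mu_r(C)$ for a copy $C$ of $A$.

The choice of copy does not matter. Copies at different agents have the same $\mu_r$, by transitivity and Lemma 6(c). Two copies at the same agent can both be compared with a copy at another one.

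If $A$ and $B$ are disjoint and some agent $g$ is in neither, then
$$A\trianglerighteq B\iff\ell(A)\ge\ell(B).\tag{4}$$
This is Lemma 6(c) when neither team contains $r$. Otherwise, replace the team containing $r$ by a copy at $g$ and use transitivity.

In particular, a copy of a small team has the same level as that team. Let $L\subseteq\mathbb R_+$ be the set of all levels. By copying at most twice, we see that every agent has a bid of every level in $L$.

*Step 2: substitution.* Let $A,B,C$ be pairwise disjoint, with $A\cup C$ small and with an agent $h$ outside all three. If $B$ is empty or $\ell(A)\ge\ell(B)$, then
$$\ell(A\cup C)\ge\ell(B\cup C).\tag{5}$$
Indeed, $A\trianglerighteq B$ in both cases. A copy $D$ of $A\cup C$ at $h$ then satisfies $D\trianglerighteq B\cup C$ by Lemma 4(c). The members of $A$ are in neither of these two teams, so (4) applies.

Thus, in a small team, any nonempty part can be replaced by a single outsider whose bid has the level of that part. The level of the team does not change.

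It follows that the level of a small team depends only on the multiset of levels of its individual bids. To reach another team with the same multiset, treat the members of the target team one at a time. If the next one currently belongs to the team, first replace her by an outsider. Then let her, with her target bid, replace an untreated member of the right level.

*Step 3: an operation on levels.* Let $s\circ t$ be the level of a two-member team whose bids have levels $s$ and $t$. This operation is commutative. By (5), it is nondecreasing in both arguments and satisfies $s\circ t\ge t$.

Repeatedly replacing two members by one outsider shows that the level of a small team is the product of its individual levels, with any bracketing. Three-member teams are small because $|N|\ge5$. Hence $\circ$ is associative. Write $n\ast s$ for the product of $n$ factors equal to $s$.

Let $t$ be the level of a positive bid of an agent $j\ne r$. Any $s\in L$ can be realized by an agent outside $\{j,r\}$. So Lemmas 5 and 6(a) give a $\beta>0$ with $s\circ t\ge s+\beta$ for all $s\in L$. The sequence $n\ast t$ is therefore strictly increasing and unbounded. Fix one such level $\omega$.

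*Step 4: counting.* Let $q(s)=\min\{n\ge1:s\le n\ast\omega\}$. Then
$$q(s)+q(t)-2\le q(s\circ t)\le q(s)+q(t).$$
The upper bound follows from monotonicity. If $q(s),q(t)\ge2$, the lower bound follows from $s\circ t\ge(q(s)+q(t)-2)\ast\omega$. Otherwise it follows from $s\circ t\ge\max(s,t)$.

Consecutive terms of the sequence $2^{-n}q(2^n\ast s)$ thus differ by at most $2^{-n}$. Its limit $\psi(s)$ is nondecreasing in $s$, and it satisfies $\psi(s\circ t)=\psi(s)+\psi(t)$ and $\psi(\omega)=1$.

Define $\varphi_i(a)=\psi(\ell((i{:}\,a)))$. Then $\Phi(A)=\psi(\ell(A))$ for every small team, and (4) gives part (b).

*Step 5: part (a).* Take copies of $(i{:}\,a)$ and $(i{:}\,a')$ at two different agents. Lemma 4(d) and part (b) give superadditivity.

If $t$ is the level of a positive bid of an agent $j\ne r$, then $n\ast t\ge\omega$ for some $n$, so $\psi(t)>0$. For a positive bid $e$ of $r$, Lemmas 6(a) and 3 give $(r{:}\,e)\trianglerighteq(j{:}\,\beta/2)$ for some $\beta>0$. So $\varphi_r(e)>0$ as well.

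The range of every $\varphi_i$ is $\psi(L)$, which is closed under addition. It contains the positive numbers $\varphi_i(2^{-n})\le2^{-n}\varphi_i(1)$, so it is dense in $\mathbb R_+$.

Finally, let $c>\varphi_i(a)$. Choose $j\ne i$ and $b$ with $\varphi_i(a)<\varphi_j(b)<c$. Then $(i{:}\,a)\trianglerighteq(j{:}\,b)$ fails. By Lemma 4(b), $(j{:}\,b)\trianglerighteq(i{:}\,a+\varepsilon)$ for some $\varepsilon>0$. Hence $\varphi_i(a+\varepsilon)<c$, which proves continuity from above. ∎

**Proof of Proposition 3.** Let $n=|N|$, and start from $\mathcal M_\varphi$ with $\varphi_i(a)=|a|$ for all $i$. Both modifications below are non-wasteful and sovereign. They leave all duels unchanged, so the only candidate antinorms are a common multiple of $|\cdot|$.

*No abstaining agent.* Let $w=[x{:}\,(n,2),\ y{:}\,(n+2,1)]$. Modify the mechanism only at the profile where everybody reports $w$. There, select $x$ and charge each agent $(n-1,0)$. The coordinate sum of this payment is the Clarke price $c_i(x)=n-1$. Hence the proof of Theorem 1 still gives truthfulness at every other profile.

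At the modified profile each utility is $(1,2)$. Any other outcome gives a second coordinate of at most $1$. A lie that obtains $x$ gives a utility with the same coordinate sum. So the mechanism is truthful. The modified profile has an unvalued outcome, yet $y$ has a higher score than $x$.

*No unvalued outcome.* Let $w(x)=(1,2)$ and $w(y)=(3,1)$ for all $y\ne x$. Replace each report $w$ by $[x{:}\,(\tfrac12,\tfrac12)]$ and run $\mathcal M_\varphi$. An agent who reported $w$ is charged $(c,0)$, where $c$ is her Clarke price after the replacement. We have $c\le1$, and $c=0$ unless $x$ is selected, so this payment is admissible.

For valuations other than $w$, the proof of Theorem 1 applies. An agent of valuation $w$ gets $(1-c,2)$ if $x$ is selected, and no lie dominates this, by the argument of the first example. Otherwise she gets $(3,1)$, which none of her values dominates. So the mechanism is truthful.

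If one agent reports $w$ and all others abstain, then $x$ is selected. Its score is $3$, while every other outcome has score $4$. ∎

## References

[Angel and Bampis, 2019] E. Angel and E. Bampis. Mechanism design for maximum vectors. arXiv:1903.09843, 2019.

[Bewley, 2002] T. F. Bewley. Knightian decision theory. Part I. *Decisions in Economics and Finance*, 25:79–110, 2002.

[Carbajal et al., 2013] J. C. Carbajal, A. McLennan and R. Tourky. Truthful implementation and preference aggregation in restricted domains. *Journal of Economic Theory*, 148, 2013.

[Chabrillac and Crouzeix, 1987] Y. Chabrillac and J.-P. Crouzeix. Continuity and differentiability properties of monotone real functions of several real variables. *Mathematical Programming Study*, 30:1–16, 1987.

[Chiesa et al., 2015] A. Chiesa, S. Micali and Z. A. Zhu. Knightian analysis of the Vickrey mechanism. *Econometrica*, 83, 2015.

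[Clarke, 1971] E. H. Clarke. Multipart pricing of public goods. *Public Choice*, 11:17–33, 1971.

[Gilboa and Schmeidler, 1989] I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. *Journal of Mathematical Economics*, 18:141–153, 1989.

[Gilboa et al., 2010] I. Gilboa, F. Maccheroni, M. Marinacci and D. Schmeidler. Objective and subjective rationality in a multiple prior model. *Econometrica*, 78:755–770, 2010.

[Grandoni et al., 2014] F. Grandoni, P. Krysta, S. Leonardi and C. Ventre. Utilitarian mechanism design for multiobjective optimization. *SIAM Journal on Computing*, 43, 2014.

[Groves, 1973] T. Groves. Incentives in teams. *Econometrica*, 41:617–631, 1973.

[Krantz et al., 1971] D. H. Krantz, R. D. Luce, P. Suppes and A. Tversky. *Foundations of Measurement, Volume I*. Academic Press, 1971.

[Lavi et al., 2009] R. Lavi, A. Mu'alem and N. Nisan. Two simplified proofs for Roberts' theorem. *Social Choice and Welfare*, 32:407–423, 2009.

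[Lopomo et al., 2009] G. Lopomo, L. Rigotti and C. Shannon. Uncertainty in mechanism design. Working paper, 2009.

[Ma et al., 2018] H. Ma, R. Meir and D. C. Parkes. Social choice with non quasi-linear utilities. arXiv:1804.02268, 2018.

[Mishra and Sen, 2012] D. Mishra and A. Sen. Roberts' theorem with neutrality: a social welfare ordering approach. *Games and Economic Behavior*, 75, 2012.

[Papadimitriou and Yannakakis, 2000] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, pages 86–92, 2000.

[Protasov, 2022] V. Yu. Protasov. Antinorms on cones: duality and applications. *Linear and Multilinear Algebra*, 70, 2022.

[Rădulescu et al., 2020] R. Rădulescu, P. Mannion, D. M. Roijers and A. Nowé. Multi-objective multi-agent decision making: a utility-based analysis and survey. *Autonomous Agents and Multi-Agent Systems*, 34, 2020.

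[Roberts, 1979] K. Roberts. The characterization of implementable choice rules. In J.-J. Laffont, editor, *Aggregation and Revelation of Preferences*. North-Holland, 1979.

[Vickrey, 1961] W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*, 16:8–37, 1961.
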